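# Smooth Input Convex Networks Have Nearly Quadratic Capacity at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Input convex neural networks (ICNNs) are widely used to parameterize potentials in Wasserstein-2 transport and barycenter problems. We determine, up to logarithmic factors, how many different maps they can express. Under the Gaussian measure on $\mathbb R^D$, the gradients of all smooth ICNNs of size $S$ are covered, to any fixed fraction of unexplained variance, by $\exp(D^2\,\mathrm{polylog}(SD))$ maps. The depth, weights and activations are arbitrary. Linear maps already require $\exp(cD^2)$, and smooth convex potentials with small unconstrained circuits require $\exp(cD^3)$. The bound follows from a rigidity theorem: a smooth ICNN is determined by its one-dimensional conditional expectations. As a consequence, the barycenter of measures generated by such networks can be estimated from $D\,\mathrm{polylog}(SD)$ samples per input.

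## 1 Introduction

Optimal maps for the quadratic cost are gradients of convex functions. Many continuous solvers therefore search over ICNNs (Amos et al., 2017), both for transport maps (Makkuva et al., 2020) and for barycenters (Fan et al., 2021; Korotin et al., 2021a). Korotin et al. (2021a) prove error bounds for smooth potentials and report small unexplained variance up to dimension 256, using networks of width proportional to the dimension. Their analysis leaves two questions open. How much more can a deeper or wider network express? How many samples does it take to identify one?

Both questions concern the metric entropy of the class at the scale of unexplained variance, that is, at squared error $\varepsilon D$. Counting parameters gives bounds that grow at least linearly in the number of weights. Using smoothness alone gives $D^{O(1/\varepsilon)}$.

In this paper, we show that the entropy is $D^2$ up to a power of the *logarithm* of the network size. A smooth ICNN with $D^{100}$ neurons thus has about as many effective parameters as one $D\times D$ matrix. The cause is the architecture. Convexity alone does not impose such a bound, and the proof uses the monotonicity of every gate.

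## 2 Preliminaries

We write $\gamma=\mathcal N(0,I_D)$, $Z\sim\gamma$ and $\|V\|_\gamma^2=\mathbb E|V(Z)|^2$. The Euclidean and Frobenius norms are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$. The letters $c,C$ denote positive constants, absolute unless indicated.

**Wasserstein-2 barycenter.** Let $\mathbb W_2^2(\mathbb P,\mathbb Q)$ be the minimum of $\frac12\mathbb E|X-Y|^2$ over couplings. The barycenter $\overline{\mathbb P}$ of absolutely continuous measures $\mathbb P_1,\dots,\mathbb P_N$ with weights $\alpha_i$ minimizes $\mathcal V(\mathbb Q)=\sum_i\alpha_i\mathbb W_2^2(\mathbb P_i,\mathbb Q)$. There are optimal convex potentials with $\nabla\psi_i^*\sharp\mathbb P_i=\overline{\mathbb P}$. Their conjugates satisfy $\sum_i\alpha_i\overline{\psi_i^*}(y)\le|y|^2/2$, with equality $\overline{\mathbb P}$-a.e. (Agueh & Carlier, 2011).

**Input convex networks.** A **convex circuit** of size $S$ is a list of functions $f_1,\dots,f_S$ on $\mathbb R^D$, with output $f_S$. Each $f_v$ is either affine or of the form
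$$f_v=g_v(f_i,f_j),\qquad i,j<v,$$
where $g_v:\mathbb R^2\to\mathbb R$ is convex and nondecreasing in both arguments. An ICNN with $W$ weights and any convex nondecreasing activations is a circuit of size $O(W)$. The model also includes maxout units, log-sum-exp units and convex quadratic skip connections, since $t^2=t_+^2+(-t)_+^2$.

A function is $\mathcal B$-smooth if its gradient is $\mathcal B$-Lipschitz. After scaling and centering, the smooth networks form the class
$$\mathcal F(D,S)=\{F:\ F\text{ has a convex circuit of size at most }S,\ F\text{ is 1-smooth},\ \mathbb E\nabla F(Z)=0\}.$$
Only the output has to be smooth. We write $\mathcal F_\beta(D,S)$ for the $\beta$-strongly convex members, and put $\mathsf L=2+\log(SD)$.

**Hermite tensors.** Let $f_n=\mathbb E\nabla^nf(Z)$, with derivatives taken in the sense of distributions. For a unit vector $w$ and the monic Hermite polynomial $H_n$,
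$$\langle f_n,w^{\otimes n}\rangle=\mathbb E\big[f(Z)H_n(\langle w,Z\rangle)\big].$$
Moreover,
$$\|\nabla f\|_\gamma^2=\sum_{n\ge1}\frac{|f_n|^2}{(n-1)!},\qquad \mathbb E|\nabla^2f(Z)|^2=\sum_{n\ge2}\frac{|f_n|^2}{(n-2)!}.\tag{1}$$

Splitting the slots of a tensor $T$ into two nonempty groups gives a matrix, called a **flattening**. We write $\|T\|_{\rm fl}$ for the largest operator norm of a flattening, and
$$\lambda_j(T)=\max_{|v_1|=\dots=|v_j|=1}|T(v_1,\dots,v_j,\cdot)|.$$
If $T$ is symmetric of order $n$, then $\lambda_n(T)=\max_{|w|=1}|\langle T,w^{\otimes n}\rangle|$ (Banach, 1938).

## 3 Related Work

**Expressivity of ICNNs.** Hertrich & Loho (2024) derive exponential size lower bounds for particular support functions from extension complexity. Bakaev et al. (2025) prove depth lower bounds, and Gagneux et al. (2025) compare ICNNs with convex ReLU networks of the same shape. These works exhibit individual hard functions. Our results describe the whole smooth class, on average over the input.

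**Estimation of maps and barycenters.** Rates over smoothness classes deteriorate with the dimension; see Hütter & Rigollet (2021) for maps and Li et al. (2026) for barycenters. Divol et al. (2025) convert covering numbers into rates for the semi-dual estimator, and our estimator follows their approach. Size-independent bounds are known for shallow networks (Barron, 1993) and for deep networks with bounded products of layer norms (Golowich et al., 2018). Smoothness of the output does not bound those products. We know of no earlier entropy bound for deep ICNNs that depends only polylogarithmically on their size without such a constraint.

**Sources of the technique.** Replacing gates one at a time by simple approximators is the method of Razborov (1985), adapted to real monotone gates by Pudlák (1997). De et al. (2024) and Nadimpalli (2026) sparsify Gaussian suprema in $L^1$. We need exponentially small errors, and obtain them by comparing two nearby variances. Hiding a signal in many small Gaussian correlations recalls Raz & Tal (2019). We also use softmax interpolation, as in Chernozhukov et al. (2015), and the greedy decomposition of Frieze & Kannan (1999).

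## 4 Methods

### 4.1 Recovering a Network from One-Dimensional Statistics

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ with the following property. Let $F,G\in\mathcal F(D,S)$, and suppose that*
$$\big|\mathbb E[(F-G)(Z)\,H_n(\langle w,Z\rangle)]\big|\le \mathsf L^{-C}$$
*for all unit vectors $w$ and all $2\le n\le\lceil2/\varepsilon\rceil$. Then $\|\nabla F-\nabla G\|_\gamma^2\le\varepsilon D$.*

Informally, if no single direction tells two networks apart, they define nearly the same transport map. This fails for general smooth convex potentials (§5). All theorems of this section are proved in Appendix B.

### 4.2 Counting the Potentials

The statistics in Theorem 4.1 can be recorded by a list of $D\,\mathsf L^{C}$ directions. Counting such lists gives our main result.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that, for all $D$ and $S$, the class $\mathcal F(D,S)$ can be partitioned into at most*
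$$\exp\big(D^2\,\mathsf L^{C}\big)$$
*parts, within each of which $\|\nabla F-\nabla G\|_\gamma^2\le\varepsilon D$.*

For $F\in\mathcal F_\beta(D,S)$, the variance of $\nabla F\sharp\gamma$ is at least $\beta^2D$. Squared error $\varepsilon D$ therefore corresponds to a fixed level of the $\mathcal L^2$-UVP metric of Korotin et al. (2021a).

### 4.3 Estimating Maps and Barycenters

**Theorem 4.3.** *For $\varepsilon,\beta\in(0,1)$ there is $C=C(\varepsilon,\beta)$ such that the following holds whenever $m\ge D\,\mathsf L^C$ and $\mathcal F_\beta(D,S)$ is nonempty.*

1. *Let $\phi$ be any 1-smooth convex function with $\mathbb E\nabla\phi(Z)=0$. From $m$ independent samples of $\nabla\phi\sharp\gamma$, the estimator $\widehat F$ of Appendix A satisfies, with probability at least $1-e^{-D}$,*
$$\|\nabla\widehat F-\nabla\phi\|_\gamma^2\le\frac2\beta\inf_{F\in\mathcal F_\beta(D,S)}\|\nabla F-\nabla\phi\|_\gamma^2+\varepsilon D.$$
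2. *Let $\mathbb P_i=\nabla\phi_i\sharp\gamma$ with $\phi_i\in\mathcal F_\beta(D,S)$, and let $\widehat{\mathbb P}$ be the barycenter of the estimates $\nabla\widehat F_i\sharp\gamma$. With probability at least $1-Ne^{-D}$,*
$$\mathcal V(\widehat{\mathbb P})-\mathcal V(\overline{\mathbb P})\le4\sqrt\varepsilon D.$$
*If the optimal potentials $\psi_i^*$ are $\mathcal B$-smooth, then also $\mathbb W_2^2(\widehat{\mathbb P},\overline{\mathbb P})\le4\mathcal B\sqrt\varepsilon D$.*

Thus nearly linearly many samples suffice to compete with every smooth, strongly convex ICNN of polynomial size. In part 2, the barycenter potentials themselves need not be ICNNs.

### 4.4 The Comparison Principle

Call a random matrix $M$ **$\kappa$-diffuse** if
$$\Pr(|\langle v,Mw\rangle|>\kappa)\le e^{-1/\kappa}\quad\text{for all fixed unit vectors }v,w.$$
Such a matrix looks negligible in any direction chosen in advance, although all its eigenvalues may have order one. The next theorem is the only place where the architecture is used.

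**Theorem 4.4.** *Let $k\ge C$ and $D,S\le e^k$. Let $u,z\sim\gamma$, and let $M$ be a $k^{-64}$-diffuse symmetric matrix with $\|M\|\le1$. Assume that $z$ is independent of $(u,M)$, and put $Y=(u+z)/\sqrt2$. Then every $F\in\mathcal F(D,S)$ satisfies*
$$\big|\mathbb E\langle\nabla^2F(Y),M\rangle\big|\le CD/\sqrt k.$$

The matrix $M$ may depend on $u$ arbitrarily, and the trivial bound is $D$. In the proof, we perturb the covariance of $z$ by $M$ and shrink the resulting measure slightly. We then replace each gate by a maximum of few affine functions that lies above it on the perturbed measure and below it on $\gamma$. Monotonicity lets these replacements be composed through any depth.

### 4.5 Practical Aspects and Limitations

The exponent $C(\varepsilon)$ from our proof is very large, so the results are asymptotic and give no numerical prediction at $D=256$. The reference measure is Gaussian. The estimator searches a finite net and is not computationally efficient. Finally, the list of directions in §4.2 *identifies* a deep network. We do not prove that the corresponding shallow network *approximates* it.

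## 5 Examples

The following examples show that the exponent 2 and both hypotheses of Theorem 4.2 are needed. We take $D$ large. We use one counting fact: any half of $\{\pm1\}^s$ contains $e^{cs}$ points at pairwise Hamming distance at least $s/4$.

**Linear maps.** At least half of the symmetric sign matrices $\Xi$ satisfy $\|\Xi\|\le C\sqrt D$. For these, $\frac38|x|^2+cD^{-1/2}\langle x,\Xi x\rangle$ belongs to $\mathcal F(D,4D)$. This gives $e^{cD^2}$ gradients at pairwise squared distance at least $cD$.

**Dropping the architecture.** For signs $\xi_{ijl}$, let
$$p_\xi(x)=\frac1D\sum_{i<j<l}\xi_{ijl}x_ix_jx_l,\qquad \phi_\xi(x)=\frac38|x|^2+\frac{c\,p_\xi(x)}{1+|x|^2/D}.$$
By Hoeffding's inequality and a net on the sphere, at least half of the choices satisfy $|p_\xi(x)|\le C|x|^3/\sqrt D$. Polarization bounds the derivatives of $p_\xi$ accordingly, so $\frac12I\preceq\nabla^2\phi_\xi\preceq I$ for small $c$. The gradients are centered.

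The monomials remain orthogonal after division by $1+|x|^2/D$. The Poincaré inequality therefore gives
$$\|\nabla\phi_\xi-\nabla\phi_{\xi'}\|_\gamma^2\ge c|\xi-\xi'|^2/D^2.$$
We obtain $e^{cD^3}$ gradients at pairwise squared distance at least $cD$, each computable in $O(D^3)$ arithmetic operations. The counting in Appendix B.5 uses only smoothness, so the conclusion of Theorem 4.1 also fails for this family.

**Dropping smoothness.** Let $\mathcal C$ be a subgroup of $\{\pm1\}^D$ with minimum Hamming distance at least $D/4$. Such codes exist with size any power of two up to $2^{cD}$. For nonempty $A\subset\mathcal C$, the function $F_A(x)=\max_{w\in A}\langle w,x\rangle$ has size at most $2|\mathcal C|$, and $|\nabla F_A|^2=D$ a.e. By symmetry, each codeword is the maximizer over $\mathcal C$ with probability $1/|\mathcal C|$. Hence
$$\|\nabla F_A-\nabla F_{A'}\|_\gamma^2\ge D\,|A\triangle A'|/|\mathcal C|.$$
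Without smoothness, the entropy is therefore at least linear in the size.

## A The Algorithm

**Sketching a potential.** Fix a degree $n_0$ and a threshold $\kappa$. Let $\mathcal N$ be a $\frac1{2n_0}$-net of the unit sphere with at most $(5n_0)^D$ points. For each $n=2,\dots,n_0$:

1. Set $R=F_n$.
2. While some $w\in\mathcal N$ and sign $s$ satisfy $s\langle R,w^{\otimes n}\rangle>\kappa$, record $(s,w)$ and replace $R$ by $R-s\kappa w^{\otimes n}$.

The recorded lists form the **sketch** of $F$.

**Estimating a potential.** Apply Theorem 4.2 with $\beta\varepsilon/4$ in place of $\varepsilon$. From each part that meets $\mathcal F_\beta(D,S)$, choose one member of that class. Given samples $X_1,\dots,X_m$, return the chosen function $\widehat F$ that minimizes
$$\mathbb EF(Z)+\frac1m\sum_{j=1}^m\overline F(X_j).$$

## B Proofs

In §B.1–B.3, $k$ exceeds a large absolute constant and $D,S\le e^k$. We put
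$$\sigma=1-1/k,\qquad r=e^k,\qquad\eta=e^{-k^2},\qquad\gamma_\sigma=\mathcal N(0,\sigma^2I).$$
The centered ball of radius $r$ is $B_r$, and $\gamma(B_{r/4}^c)\le\eta^2$. A **polyhedral** function is a maximum of finitely many affine **pieces**. The **cell** of a piece is the set where it attains the maximum.

We use four standard facts.

**(a)** Let $A$ be convex with $\gamma(A)>0$, let $\gamma_A$ be $\gamma$ conditioned on $A$, and let $a$ be its mean. The Brenier map from $\gamma$ to $\gamma_A$ is 1-Lipschitz (Caffarelli, 2000). Hence $\int e^{\langle v,x-a\rangle}d\gamma_A\le e^{|v|^2/2}$. In particular, any law with density at most $\Lambda$ with respect to $\gamma_A$ has its mean within $\sqrt{2\log\Lambda}$ of $a$.

**(b)** If $A,B$ are convex and $\gamma_A,\gamma_B$ have means $a,b$, then
$$\gamma\big(\tfrac{A+B}2\big)\ge\sqrt{\gamma(A)\gamma(B)}\;e^{|a-b|^2/8}.$$
Indeed, Jensen's inequality gives $\gamma(A-v)\ge\gamma(A)e^{\langle v,a\rangle-|v|^2/2}$. Apply log-concavity of $\gamma$ to $A-v$ and $B+v$, with $v=(a-b)/2$.

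**(c)** A convex set $\Omega$ with $\gamma(\Omega)\ge0.9$ contains $B_1$, so $\sigma\Omega+B_{1/k}\subset\Omega$. Suppose $f$ is convex, $f\le A$ on $\Omega$, and $f(x)\ge-A$ at a point $x\in\sigma\Omega$. Then the subgradients of $f$ at $x$ have norm at most $2Ak$.

**(d)** If affine functions $\ell,\ell'$ are tangent to a convex $f$ at $x,x'\in B_r$, then $f(x)-\ell'(x)\le2r|\nabla\ell-\nabla\ell'|$.

### B.1 Sandwiching a Convex Function

**Lemma B.1.** *For every 1-Lipschitz polyhedral function $R$ there is a polyhedral function $h$ with at most $e^{k^7}$ pieces such that*
$$\gamma(h>R)\le\eta,\qquad\gamma_\sigma(R>h+\eta)\le\eta.$$

*Proof.* **Step 1: a variational problem.** Assume $R(0)=0$ and put $\Lambda=\eta^{-3}$. Choose a convex $C^1$ function $\chi$ with $\chi(t)=t$ for $t\le0$ and $\chi'(t)=\Lambda$ for $t\ge\eta/8$. Among polyhedral $Q$ with no more pieces than $R$, we minimize
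$$\mathcal E(Q)=\int\chi(Q-R)\,d\gamma+\int\chi(R-Q)\,d\gamma_\sigma .$$
We have $\chi(t)\ge t+(\Lambda-1)(t-\eta/8)_+$. Also $\int Q\,d(\gamma-\gamma_\sigma)\ge0$ by convexity, and $\int R\,d(\gamma-\gamma_\sigma)\le\sqrt D$. So $\mathcal E(Q)\le\mathcal E(R)=0$ implies
$$\int(Q-R-\tfrac\eta8)_+\,d\gamma+\int(R-Q-\tfrac\eta8)_+\,d\gamma_\sigma\le\frac{\sqrt D}{\Lambda-1}\le\frac{\eta^2}{100}.\tag{2}$$

A minimizer exists. By (2), a minimizing sequence is bounded in $L^1_{\rm loc}$, so a subsequence converges locally uniformly. Pieces with diverging coefficients eventually become inactive on each compact set, so the limit is admissible. The subsequence has a common lower bound of linear growth and is bounded in $L^1(\gamma)$. Fatou's lemma applies to the first integral in $\mathcal E$. The second converges because $d\gamma_\sigma/d\gamma$ vanishes at infinity.

For a minimizer $Q$, (2) gives
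$$\gamma(Q>R+\eta/4)+\gamma_\sigma(R>Q+\eta/4)\le\eta/10.\tag{3}$$

**Step 2: most cells have small means.** Write $Q=\max_i\ell_i$ with distinct pieces whose cells $C_i$ have nonempty interior. Let $a_i$ and $b_i$ be the means of $\gamma_{C_i}$ and $\gamma_{C_i/\sigma}$.

Perturbing $\ell_i$ by an affine function shows that $\chi'(Q-R)\gamma$ and $\chi'(R-Q)\gamma_\sigma$ have equal mass and equal first moment on $C_i$. Since $1\le\chi'\le\Lambda$, fact (a) yields
$$\Lambda^{-1}\le\frac{\gamma(C_i/\sigma)}{\gamma(C_i)}\le\Lambda,\qquad|a_i-\sigma b_i|\le2\sqrt{2\log\Lambda}\le5k.\tag{4}$$
The sets $\frac12(C_i+C_i/\sigma)$ are dilates of the cells by a common factor, so their Gaussian measures sum to one. By (b) and (4),
$$\sum_i\gamma_\sigma(C_i)\,e^{|a_i-b_i|^2/8}\le\sqrt\Lambda .$$
The cells with $|a_i-b_i|>5k$ thus have total $\gamma_\sigma$-mass at most $\eta/10$. Call the other cells *central*. By (4), a central cell has $|b_i|\le10k^2$.

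**Step 3: central cells have large neighborhoods.** Let $A=C_i/\sigma$ for a central cell, and let $\Sigma$ be the covariance of $\gamma_A$. The function $t\mapsto\log\gamma(tA)$ is concave, with derivative $\operatorname{Tr}(I-\Sigma)-|b_i|^2$ at $t=1$. Comparing this with the chord from $\sigma$ to $1$ and using (4), we get
$$\operatorname{Tr}(I-\Sigma)\le k\log\Lambda+|b_i|^2\le101k^4.$$
Let $\nabla\varphi$ be the Brenier map from $\gamma$ to $\gamma_A$. By (a) and the Poincaré inequality, $\operatorname{Tr}\Sigma\le\mathbb E|\nabla^2\varphi|^2\le\mathbb E\operatorname{Tr}\nabla^2\varphi$. Hence $\mathbb E\operatorname{Tr}(I-\nabla^2\varphi)\le101k^4$.

Fix $|v|\le1$, put $t=\eta^2$, and define
$$\Phi(x)=(1-t)\nabla\varphi(x)+tx+v.$$
This map is bi-Lipschitz and 1-Lipschitz, so $\Phi(Z)$ has total variance at most $D$. For $s\in[0,1]$, convexity gives $-\log((1-t)s+t)\le(1-s)\log(1/t)$. Therefore
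$$\mathrm{KL}(\Phi\sharp\gamma\,|\,\gamma)=\tfrac12(\mathbb E|\Phi|^2-D)-\mathbb E\log\det\nabla\Phi\le\tfrac12(10k^2+1)^2+202k^6.$$
Let $U$ be the $2r\eta^2$-neighborhood of $A+v$. Since $\mathbb E|Z-\nabla\varphi(Z)|\le r$, we have $\Pr(\Phi(Z)\in U)\ge\frac12$. The data processing inequality gives
$$\log(1/\gamma(U))\le2\,\mathrm{KL}(\Phi\sharp\gamma\,|\,\gamma)+2\log2\le k^7.\tag{5}$$

**Step 4: packing.** Let $\Omega=\{Q\le2r\}$. By (3), $\gamma(\Omega)\ge1-\eta/5$. Call $x$ *good* if it lies in $B_r\cap\sigma\Omega$, lies in a central cell, and satisfies $R(x)\le Q(x)+\eta/4$. The good points have $\gamma_\sigma$-mass at least $1-\eta$. By (c), a piece that is active at a good point has slope $|w_i|\le4rk$.

Among the central cells containing good points, choose a maximal family whose slopes are $\eta/(8r)$-separated. Let $h$ be the maximum of the corresponding pieces, minus $\eta/4$. Then $h\le Q-\eta/4$ everywhere, so $\gamma(h>R)\le\eta$. By (d), $R\le h+\eta$ at good points.

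It remains to count the family. Monotonicity of $\partial Q$ shows that the sets $C_i/\sigma+w_i/(4rk)$ are at pairwise distance at least $\eta/(32kr^2)$. Their $2r\eta^2$-neighborhoods are therefore disjoint. By (5), there are at most $e^{k^7}$ of them. ∎

### B.2 Polyhedra Do Not Detect Diffuse Perturbations

Let $u,z,M$ be as in Theorem 4.4, and assume here that $\|M\|\le\frac12$. Put $K=k^8$, $\tau=1/K$ and $\kappa=K^{-8}$. Define
$$X_0=\frac{u+(I+M)^{1/2}z}{\sqrt2},\qquad X=\frac{\sigma}{1-\tau}X_0.\tag{6}$$

**Lemma B.2.** *If $A$ is an intersection of at most $e^K$ halfspaces, then $\Pr(X\in\sigma A)\le60\max(\gamma(A),e^{-K})$. Consequently, if the numbers of pieces of two polyhedral functions $h,h'$ have product at most $e^{4k^7}$, then*
$$\Pr\big(h(X)>h'(X)\big)\le60\,\gamma_\sigma(h>h')+\eta.\tag{7}$$

*Proof.* By moving the halfspaces outward, we may assume $\gamma(A)\ge e^{-K}$. Let $\gamma_A$ have mean $a$ and covariance eigenvalues $s_j$. Gaussians maximize entropy for a given covariance, so
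$$K\ge\mathrm{KL}(\gamma_A\,|\,\gamma)\ge\tfrac12|a|^2+\tfrac12\sum_j(s_j-1-\log s_j).$$
Thus $|a|^2\le2K$, and the eigenvectors with $s_j<1/20$ span a subspace $W$ of dimension at most $K$.

Write $A=\{x:\langle\nu_i,x-a\rangle\le1\text{ for all }i\}$, and let $\nu_i^\perp$ be the projection of $\nu_i$ onto $W^\perp$. A centered log-concave variable is nonnegative with probability at least $1/e$, and its density is at most the inverse of its standard deviation (Lovász & Vempala, 2007, Lemmas 5.4 and 5.5). Hence $\langle\nu_i,x-a\rangle$ has standard deviation at most $e$ under $\gamma_A$. It follows that $|\nu_i^\perp|\le13$.

Define
$$\xi_i(x)=\langle\nu_i,x-(1-\tau)a\rangle-(1-\tau),\qquad f=\Big(1+\sum_ie^{K^3\xi_i}\Big)^{-1/K}.$$
Then $f\le1$ everywhere, $f\ge\frac13$ on $(1-\tau)A$, and $f\le e^{-K}$ outside $A-\tau a$. By (a), $\gamma(A-\tau a)\le e^{\tau|a|^2}\gamma(A)$. Therefore
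$$\mathbb Ef(Z)\le e^2\gamma(A)+e^{-K}.\tag{8}$$
Viewing $f$ as a function of $\xi$, direct differentiation gives $\sum_i|\partial_if|\le K^3f$ and $\sum_{i,j}|\partial_{ij}f|\le K^6f$.

Consider an orthonormal basis of $W$ together with the normalized nonzero vectors $\nu_i^\perp$. With probability at least $1-e^{-K}$, all pairs $v,w$ from this list satisfy $|\langle v,Mw\rangle|\le\kappa$. Condition on such a value of $(u,M)$.

Let $\omega$ be standard Gaussian in $W$, let $P_W$ be the projection onto $W$, and put $\bar f(x)=\mathbb Ef(x+\omega/2)$. Moving the derivatives along $W$ onto the density of $\omega$ gives
$$\langle M,\nabla^2\bar f\rangle=\mathbb E\Big[\sum_{i,j}\partial_{ij}f\,\langle\nu_i^\perp,M\nu_j^\perp\rangle+4\sum_i\partial_if\,\langle\nu_i^\perp,M\omega\rangle+4f\big(\langle\omega,M\omega\rangle-\operatorname{Tr}P_WM\big)\Big].$$
Since $\mathbb E[|\omega|^2;\,|\omega|^2>10K]\le e^{-K}$, we obtain
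$$|\langle M,\nabla^2\bar f\rangle|\le C\kappa K^6\,\mathbb E[f\,(1+|\omega|^2)]\le C\kappa K^7(\bar f+e^{-K}).$$

For $t\in[0,1]$, let $\zeta_t\sim\mathcal N\big(0,\frac12(I+tM)-\frac14P_W\big)$ and $\Gamma(t)=\mathbb E\bar f(u/\sqrt2+\zeta_t)$. Then
$$\Gamma'=\tfrac14\mathbb E\langle M,\nabla^2\bar f\rangle\le CK^{-1}(\Gamma+e^{-K}),$$
so $\Gamma(1)\le2\Gamma(0)+e^{-K}$. Averaging over $(u,M)$ and using (8),
$$\mathbb Ef(X_0)\le2\mathbb Ef(Z)+2e^{-K}\le19\gamma(A).$$
This proves the first claim.

For (7), split $\{h>h'\}$ according to the cells of $h$ and $h'$. Up to null sets, this gives at most $e^{4k^7}$ disjoint polyhedra. Apply the first claim to each and add. ∎

### B.3 Proof of Theorem 4.4

We first assume $\|M\|\le\frac12$ and show that the vector $X$ in (6) satisfies
$$\mathbb EF(X)\le\mathbb EF(Y)+Ce^{-k}.\tag{9}$$

If a gate has finite Gaussian mean and one of its inputs does not, then every affine minorant of $g_v$ has zero coefficient on that input. So $g_v$ does not depend on it. We may therefore assume that all gates have finite mean.

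Put $J_v=\mathbb Ef_v(Z)-f_v(0)$. If $J_v=0$, then $f_v$ is affine and we treat it as a leaf. We may assume $J_S>0$.

**Step 1: approximating the gates.** We construct polyhedral functions $h_v$, with at most $e^{k^7}$ pieces for $v<S$. At leaves we take $h_v=f_v$. At the other gates we ensure that
$$\gamma(h_l>f_l\text{ for some }l\le v)\le v\eta,\tag{10}$$
$$\Pr\big(g_v(h_i,h_j)(X)>h_v(X)+e^{-5k}J_v\big)\le e^{-5k}.\tag{11}$$

Let $\ell_v$ be a tangent to $f_v$ at $0$, and put
$$R=J_v^{-1}\big(g_v(h_i,h_j)-\ell_v\big)_+.$$
Outside the earlier exceptional set in (10), monotonicity gives $R\le(f_v-\ell_v)/J_v$. The right side is nonnegative with mean one, so $\gamma(R>e^{6k})\le2e^{-6k}$.

Again by monotonicity, $R$ is the maximum of at most $e^{2k^7}$ convex functions $R_a$, one for each pair of pieces of $h_i$ and $h_j$. Each $R_a$ depends on only three linear forms. Let $R_a'$ be its inf-convolution with $e^{7k}|\cdot|$. Then $0\le R_a'\le R_a$, with $R_a'=R_a$ wherever $R_a'$ has a subgradient of norm less than $e^{7k}$.

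The slopes of $R_a'$ lie in a three-dimensional ball. Choose a net among its tangents at points of $B_r$ and use (d). Taking the maximum of all these tangents and of zero gives an $e^{7k}$-Lipschitz polyhedral function $R^\flat$, with at most $e^{3k^7}$ pieces, such that
$$0\le R^\flat\le R\ \text{ on }\mathbb R^D,\qquad R^\flat\ge\max_aR_a'-e^{-6k}\ \text{ on }B_r.$$

Apply (c) to each $R_a'$ on $\Omega=\{R^\flat\le e^{6k}\}\cap B_r$. It shows that $R_a'=R_a$ on $\sigma\Omega$, so $R\le R^\flat+e^{-6k}$ there. By (7), applied to $R^\flat(\cdot/\sigma)$ and a constant, and by $|X|\le|u|+|z|$, we have $\Pr(X\notin\sigma\Omega)\le Ce^{-6k}$.

For the output gate, set $h_S=\ell_S+J_SR^\flat$. For any other gate, apply Lemma B.1 to $e^{-7k}R^\flat$ and set $h_v=\ell_v+e^{7k}J_vh$. The first inequality of that lemma gives (10). The second, combined with (7), gives (11).

**Step 2: adding the errors.** Fix $x$. At each gate choose a tangent $ps+p't+b$ to $g_v$ at $(f_i(x),f_j(x))$. Here $p,p'\ge0$. Define recursively $\ell_{v,x}=p\ell_{i,x}+p'\ell_{j,x}+b$, starting from $\ell_{v,x}=f_v$ at leaves. This is a tangent to $f_v$ at $x$. The quantities $J_v(x)=\mathbb E(f_v-\ell_{v,x})(Z)$ satisfy
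$$J_v(x)\ge J_v,\qquad J_v(x)\ge pJ_i(x)+p'J_j(x).$$
At the point $x$ we also have
$$f_v\le g_v(h_i,h_j)+p(f_i-h_i)+p'(f_j-h_j).$$
If none of the events in (11) occurs, induction therefore gives
$$f_v(X)\le h_v(X)+ve^{-5k}J_v(X).$$
This holds with probability at least $1-e^{-4k}$. Smoothness of $F$ gives $J_S(x)\le\frac12(D+|x|^2)$, so no bound on the weights is needed.

Both $X$ and $Y$ are centered, so we may subtract $\ell_S$ from $F$ and $h_S$. Then $0\le F\le|x|^2/2$ and $0\le h_S\le e^{8k}(1+|x|)$. Applying Cauchy–Schwarz on the exceptional events, we get
$$\mathbb EF(X)\le\mathbb Eh_S(X)+Ce^{-k},\qquad\mathbb Eh_S(Y)\le\mathbb EF(Y)+e^{-k}.$$

**Step 3: comparing the last approximator.** The Sudakov–Fernique inequality states that, for Gaussian vectors with equal means, larger variances of all coordinate differences imply a larger expected maximum (Chatterjee, 2005).

Except with probability $e^{6k^7-1/\kappa}$, every difference $w$ of two slopes of $h_S$ satisfies $\langle w,Mw\rangle\le\kappa|w|^2$. Conditionally on such $(u,M)$, replacing $I+M$ by $(1+\kappa)I$ in (6) can only increase the mean of $h_S$. The resulting vector is centered Gaussian with covariance at most $I$. Since $h_S$ is convex and nonnegative,
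$$\mathbb Eh_S(X)\le\mathbb Eh_S(Y)+e^{-k}.$$
This proves (9).

**Step 4: linearizing.** For $\|M\|\le1$, apply (9) to $\theta M$ with $\theta=\pm k^{-1/2}$. The vector $X-Y-\frac{\theta}{2\sqrt2}Mz$ has $L^2$ norm at most $C\sqrt D/k$. By convexity and $|\nabla F(Y)|\le|Y|$,
$$\theta\,\mathbb E\langle\nabla F(Y),Mz\rangle\le CD/k.$$
Gaussian integration by parts in $z$ completes the proof. ∎

### B.4 Proof of Theorem 4.1

Throughout this subsection, $n\ge3$ and $q=100n^2$.

**Lemma B.3.** *If $\|\nabla^2f\|\le1$ a.e. and $\nabla f$ is Lipschitz, then $\|f_n\|_{\rm fl}\le n^n$.*

*Proof.* Let $A,B$ be tensors of orders $a$ and $n-a$. Take independent $u_1,\dots,u_{n-2}\sim\gamma$ and put $Y=\sum_iu_i/\sqrt{n-2}$. Integration by parts gives
$$\mathbb E\big\langle A(\cdot,u_1,\dots,u_{a-1}),\,\nabla^2f(Y)\,B(\cdot,u_a,\dots,u_{n-2})\big\rangle=(n-2)^{-(n-2)/2}\langle f_n,A\otimes B\rangle.$$
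The left side is at most $|A||B|$ by Cauchy–Schwarz. ∎

**Lemma B.4.** *Let $F\in\mathcal F(D,S)$ and $k\ge\max(C_n,\mathsf L)$. If $T$ has order $n$, $\|T\|_{\rm fl}\le1$ and $\lambda_2(T)\le k^{-q}$, then $|\langle F_n,T\rangle|\le C_nD/k$.*

*Proof.* Since $F_n$ is symmetric, we may symmetrize the first two slots of $T$. Take independent $u_3,\dots,u_n\sim\gamma$, and put
$$u=\frac{u_3+\dots+u_n}{\sqrt{n-2}},\qquad M=T(\cdot,\cdot,u_3,\dots,u_n).$$
With $Y=(u+z)/\sqrt2$, integration by parts gives
$$\mathbb E\langle\nabla^2F(Y),M\rangle=(2n-4)^{-(n-2)/2}\langle F_n,T\rangle.$$

We use the following bound (Tropp, 2012, Theorem 1.5). If $d_1\times d_2$ matrices $A_i$ satisfy $\|\sum A_iA_i^\top\|\le1$ and $\|\sum A_i^\top A_i\|\le1$, then their standard Gaussian series has norm above $t$ with probability at most $(d_1+d_2)e^{-t^2/2}$.

Contracting one slot of a tensor with a Gaussian vector makes each flattening a Gaussian series. Its two variance parameters are squared norms of flattenings of the original tensor. Applying the bound $n-2$ times with $t=k$ gives $\Pr(\|M\|>k^n)\le e^{-k}$.

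Let $k'=k^{2n+2}$ and $p=(k')^{64}$. For unit $v,w$, the variable $\langle v,Mw\rangle$ is multilinear in $n-2$ independent Gaussian vectors. Its $L^p$ norm is therefore at most $p^{(n-2)/2}k^{-q}\le1/(ep)$. By Markov's inequality, $M$ is $1/p$-diffuse.

Apply Theorem 4.4 with parameter $k'$ to $k^{-n}M\mathbf 1_{\{\|M\|\le k^n\}}$. The truncated part of $M$ contributes at most $CD/k$. The rest contributes at most $De^{-k/2}$, because $\mathbb E|M|^2=|T|^2\le D$. ∎

The next lemma passes from two slots to all $n$.

**Lemma B.5.** *Let $\Delta$ be symmetric of order $n$ with $\|\Delta\|_{\rm fl}\le1$, and let $k_0\ge2$. Suppose that for all $k\ge k_0$ and all $T$,*
$$\|T\|_{\rm fl}\le1,\quad\lambda_2(T)\le k^{-q}\quad\Longrightarrow\quad|\langle\Delta,T\rangle|\le D/k.\tag{12}$$
*If $\lambda_n(\Delta)\le k_0^{-(3q)^n}$, then $|\Delta|^2\le2n^3D/k_0$.*

*Proof.* By symmetry, (12) also holds with any other pair of slots in place of the first two. Put $\kappa_j=k_0^{-(3q)^j}$. We construct decreasing orthogonal projections $\Pi_n=I,\Pi_{n-1},\dots,\Pi_2$ such that $\Delta^{(j)}=\Pi_j^{\otimes n}\Delta$ satisfies $\lambda_j(\Delta^{(j)})\le\kappa_j$.

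Suppose $\Pi_{j+1}$ is given, where $j\ge2$. In rounds $a=1,2,\dots$, choose unit vectors $v_{a1},\dots,v_{aj}$ in its range, orthogonal to all vectors from earlier rounds, such that
$$B_a=\Delta^{(j+1)}(v_{a1},\dots,v_{aj},\cdot)\quad\text{satisfies}\quad|B_a|>\kappa_j.$$
Stop when no such choice exists, say after $m$ rounds. Define $\Pi_j$ by removing the span of the chosen vectors. Then $\lambda_j(\Delta^{(j)})\le\kappa_j$.

To bound $m$, consider
$$T=\sum_{a=1}^mv_{a1}\otimes\dots\otimes v_{aj}\otimes B_a.$$
A flattening that splits the first $j$ slots is block diagonal, with block norms at most $|B_a|\le1$. A flattening that keeps them together is the corresponding flattening of $\Delta^{(j+1)}$ multiplied by an orthogonal projection. Hence $\|T\|_{\rm fl}\le1$.

Now insert unit vectors $x$ and $y$ into slots $1$ and $j+1$. The families $(v_{a1})_a$ and $(v_{a2})_a$ are both orthonormal, so the result has squared norm
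$$\sum_a\langle x,v_{a1}\rangle^2\,|B_a(y,\cdot)|^2\le\kappa_{j+1}^2.$$
We can therefore apply (12) with $k=\kappa_j^{-3}$. It gives
$$m\kappa_j^2\le\langle\Delta,T\rangle\le\kappa_j^3D,$$
so $m\le D/k_0$.

In total, $\Pi_2$ removes at most $n^2D/k_0$ dimensions. Removing one dimension from one slot lowers the squared norm by at most one. Thus $|\Delta|^2\le|\Delta^{(2)}|^2+n^3D/k_0$. Finally, (12) with $T=\Delta^{(2)}$ gives $|\Delta^{(2)}|^2\le D/k_0$. ∎

*Proof of Theorem 4.1.* Let $f=F-G$ and $n_0=\lceil2/\varepsilon\rceil$. Both Hessians lie between $0$ and $I$, so $\|\nabla^2f\|\le1$. By (1), the degrees $n>n_0$ contribute at most $D/n_0\le\varepsilon D/2$ to $\|\nabla f\|_\gamma^2$.

The hypothesis says that $\lambda_n(f_n)\le\mathsf L^{-C}$ for $2\le n\le n_0$. We have $f_1=0$ and $|f_2|^2\le D\,\mathsf L^{-2C}$. For $3\le n\le n_0$, Lemmas B.3 and B.4 show that $\Delta=f_n/C_n'$, for a suitable constant $C_n'\ge1$, satisfies $\|\Delta\|_{\rm fl}\le1$ and (12) whenever $k_0\ge\max(C_n,\mathsf L)$.

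Since $\mathsf L\ge2$, we can take $k_0$ to be a power of $\mathsf L$, with exponent depending only on $\varepsilon$, so large that also $2n^3(C_n')^2/k_0\le\varepsilon/(2n_0)$ for all these $n$. For large $C(\varepsilon)$, Lemma B.5 then gives $|f_n|^2\le\varepsilon D/(2n_0)$. Summing in (1) proves the theorem. ∎

### B.5 Proof of Theorem 4.2

Run the sketching procedure of Appendix A with $n_0=\lceil2/\varepsilon\rceil$ and $\kappa=\mathsf L^{-C}/4$, where $C$ comes from Theorem 4.1.

By (1), $|F_n|^2\le n_0!\,D$. Each step lowers $|R|^2$ by at least $\kappa^2$, so each list has at most $n_0!\,D/\kappa^2$ entries. The logarithm of the number of sketches is therefore at most
$$n_0\cdot\frac{n_0!\,D}{\kappa^2}\cdot\log\big(2(5n_0)^D+1\big)\le D^2\,\mathsf L^{C'(\varepsilon)}.$$
At termination, the net property gives $\lambda_n(R)\le\kappa+\frac12\lambda_n(R)$, so $\lambda_n(R)\le2\kappa$. If $F$ and $G$ have the same sketch, then $\lambda_n(F_n-G_n)\le4\kappa$ for $2\le n\le n_0$. Theorem 4.1 gives $\|\nabla F-\nabla G\|_\gamma^2\le\varepsilon D$. ∎

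### B.6 Proof of Theorem 4.3

**Part 1.** Let $\mathcal J(F)=\mathbb EF(Z)+\mathbb E\overline F(\nabla\phi(Z))$. Then
$$\mathcal J(F)-\mathcal J(\phi)=\mathbb E\big[F(Z)+\overline F(\nabla\phi(Z))-\langle Z,\nabla\phi(Z)\rangle\big].$$
For $F\in\mathcal F_\beta(D,S)$, the conjugate $\overline F$ is 1-strongly convex and $1/\beta$-smooth. Hence
$$\tfrac12\|\nabla F-\nabla\phi\|_\gamma^2\le\mathcal J(F)-\mathcal J(\phi)\le\tfrac1{2\beta}\|\nabla F-\nabla\phi\|_\gamma^2.\tag{13}$$

Centering gives $|\nabla F(0)|,|\nabla\phi(0)|\le\sqrt D$. So $g=\overline F\circ\nabla\phi$ satisfies $|\nabla g(x)|\le3(|x|+\sqrt D)/\beta$. The Maurey–Pisier inequality (Pisier, 1986) yields
$$\mathbb Ee^{t(g-\mathbb Eg)}\le\mathbb Ee^{\pi^2t^2|\nabla g|^2/8}\le e^{Ct^2D/\beta^2}\qquad\text{for }|t|\le c\beta.$$
The empirical mean of $g$ thus deviates by more than $\varepsilon D/8$ with probability at most $2e^{-cm\varepsilon^2\beta^2D}$. By Theorem 4.2 and the choice of $m$, with probability at least $1-e^{-D}$ this happens for none of the chosen functions.

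Let $a$ be the infimum in the statement. Some chosen function has squared error at most $2a+\beta\varepsilon D/2$. By (13),
$$\tfrac12\|\nabla\widehat F-\nabla\phi\|_\gamma^2\le\tfrac1{2\beta}\big(2a+\beta\varepsilon D/2\big)+\varepsilon D/4,$$
which proves part 1.

**Part 2.** With the stated probability, each estimated input is within $\rho=\sqrt{\varepsilon D/2}$ of $\mathbb P_i$ in $\mathbb W_2$. The triangle and Minkowski inequalities give
$$\mathcal V(\widehat{\mathbb P})^{1/2}\le\mathcal V(\overline{\mathbb P})^{1/2}+2\rho.$$
Since $\mathcal V(\overline{\mathbb P})\le\mathcal V(\delta_0)\le D/2$, the excess is at most $4\sqrt\varepsilon D$.

For the last claim we use the variance inequality (cf. Chewi et al., 2020). If $\psi_i^*$ is $\mathcal B$-smooth, then
$$\psi_i^*(x)+\overline{\psi_i^*}(y)-\langle x,y\rangle\ge\frac1{2\mathcal B}|y-\nabla\psi_i^*(x)|^2.$$
Integrate against an optimal coupling of $\mathbb P_i$ and $\widehat{\mathbb P}$, sum with weights $\alpha_i$, and use the relation between the conjugates from §2. This gives
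$$\mathcal V(\widehat{\mathbb P})-\mathcal V(\overline{\mathbb P})\ge\mathcal B^{-1}\,\mathbb W_2^2(\widehat{\mathbb P},\overline{\mathbb P}),$$
and the claim follows. ∎
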